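\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm, amsfonts, amssymb, cite}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{\huge A Short Convergence Proof for Subset Equalizing over Networks with Membership Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits {\em Subset Equalizing} (SE), the algorithm of Lu and Tang for solving positive definite linear equations over a network that agents may join and leave. Assuming that its weight matrices stay uniformly positive definite, they proved that SE converges when the network is connected, and converges at an explicit exponential rate when it is uniformly connected. We give a short, self-contained proof of both statements under the same hypotheses. We add to their Lyapunov-like function a discounted within-cluster sum of squares, and check in one estimate that the result never increases. The only tools are the parallel axis identity and the inequality $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$. The proof also removes from the constant in the rate bound a factor that can be as large as $M\cdot M!$, where $M$ is the number of agents.
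\end{abstract}

\section{Introduction}\label{sec:intr}

\IEEEPARstart{A}{gents} in a network often hold one symmetric positive definite matrix $P_i$ and one vector $q_i$ each, and need the vector $z$ for which $(\sum_iP_i)z=\sum_iq_i$. Sensor fusion \cite{XBL} and distributed averaging are two examples. Lu and Tang \cite{LT} designed {\em Subset Equalizing} (SE) to find $z$ while agents keep joining and leaving. Their main result assumes that the matrix weights of SE are uniformly positive definite. It states that connectivity then implies convergence \cite[Theorem~2]{LT}, and that uniform connectivity implies exponential convergence at an explicit rate \cite[Theorem~3]{LT}.

Both statements rest on a contraction estimate \cite[Lemma~2]{LT}, whose proof fills much of the appendix of that paper. The proof is by contradiction and uses three auxiliary lemmas, the last of which carries a product bound for every cluster of agents through an induction. We know of no other proof at this generality, although there is much related work. For scalar averaging, Nedi\'c, Olshevsky, Ozdaglar, and Tsitsiklis \cite{NOOT} bound the decrease of the variance by sorting the agents' values. This requires new values to be convex combinations of old ones, which fails for matrix weights. Deterministic gossiping \cite{LMMAY} and pairwise equalizing of convex functions \cite{LTRB} concern scalar states and fixed membership. With fixed membership, SE is also a product of orthogonal projections for a suitable inner product, and G\"unt\"urk and Thao \cite{GT} control such products by induction on the number of distinct projections. When agents join and leave, however, both the space and the inner product change. Recent studies of open networks (e.g., \cite{DBFJ, HJR}) analyze other algorithms.

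In this paper, we obtain the contraction estimate from the monotonicity of one function. We recall the model in Section~\ref{sec:model}, the algorithm in Section~\ref{sec:SE}, and the notion of connectivity in Section~\ref{sec:conn}, all of which are due to \cite{LT}. In Section~\ref{sec:conv}, we introduce the function
\begin{align*}
U=V+c^{-r}W.
\end{align*}
Here $V$ is the weighted squared error, $W$ is the sum of squares within the clusters of agents linked since a chosen starting time, $r$ counts the times at which clusters have merged, and $c>1$ is a constant. At the start the clusters are singletons and $W=0$. Once a single cluster remains, $W=V$. Thus, if $U$ does not increase, $V$ has been divided by at least $1+c^{-r}$. The three theorems of \cite{LT} follow, with a smaller rate constant. Section~\ref{sec:conc} concludes, and the Appendix gives the proofs, which invoke no result of \cite{LT}.

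Several ingredients are borrowed. The function $V$ and its decrement, the clusters and their individual sums of squares, the counting of mergers, and the choice of one interacting agent in each merging cluster all appear in \cite{LT}. The total $W$ is a matrix-weighted form of Ward's clustering criterion \cite{Ward}, and its analogue for a fixed cut is used for averaging in \cite{Nar}. Adding a small auxiliary term to a non-strict Lyapunov function is a standard device \cite{MM}. Our contribution is the function $U$ and the one-step argument for its monotonicity.

We write $\mathbb{N}=\{0,1,\ldots\}$ and $\mathbb{P}=\{1,2,\ldots\}$. The symmetric positive definite $n\times n$ matrices form the set $\mathbb{S}_+^n$, and $\|x\|_Q^2=x^TQx$ for $Q\in\mathbb{S}_+^n$. Matrix inequalities refer to the semidefinite order, and time intervals consist of integers.

\section{Network Model and Problem Statement}\label{sec:model}

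There are $M\ge2$ agents. At time $k\in\mathbb{N}$, a nonempty set $\mathcal{M}(k)\subset\{1,\ldots,M\}$ of them are {\em members}. Each $i\in\mathcal{M}(0)$ holds $P_i\in\mathbb{S}_+^n$ and $q_i\in\mathbb{R}^n$, and the vector sought is
\begin{align}
z=\Bigl(\sum_{i\in\mathcal{M}(0)}P_i\Bigr)^{-1}\sum_{i\in\mathcal{M}(0)}q_i.\label{eq:z}
\end{align}

Three disjoint sets of agents interact at each time $k\in\mathbb{P}$: a set $\mathcal{J}(k)$ of agents outside $\mathcal{M}(k-1)$ who join, a nonempty set $\mathcal{I}(k)\subset\mathcal{M}(k-1)$ who stay, and a set $\mathcal{L}(k)\subset\mathcal{M}(k-1)$ who leave afterwards. Everyone else is idle. Information therefore passes from the {\em senders} $\mathcal{S}(k)=\mathcal{I}(k)\cup\mathcal{L}(k)$ to the {\em receivers} $\mathcal{R}(k)=\mathcal{J}(k)\cup\mathcal{I}(k)$. Both sets are nonempty, and
\begin{align*}
\mathcal{M}(k)=(\mathcal{M}(k-1)-\mathcal{S}(k))\cup\mathcal{R}(k).
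\end{align*}
The sequence of these actions is arbitrary and is fixed from now on.

\section{Subset Equalizing}\label{sec:SE}

Each member $i\in\mathcal{M}(k)$ stores an estimate $z_i(k)\in\mathbb{R}^n$ and a weight $Q_i(k)\in\mathbb{S}_+^n$. The {\em total weight} and the {\em mean} of a nonempty set $X\subset\mathcal{M}(k)$ are
\begin{align*}
Q_X^k=\sum_{i\in X}Q_i(k),\qquad z_X^k=(Q_X^k)^{-1}\sum_{i\in X}Q_i(k)z_i(k).
\end{align*}

\begin{algorithm}[Subset Equalizing \cite{LT}]
Start from $z_i(0)=P_i^{-1}q_i$ and $Q_i(0)=P_i$ for $i\in\mathcal{M}(0)$. At time $k\in\mathbb{P}$:
\begin{enumerate}
\item Every receiver $i$ sets $z_i(k)=w(k)$, where $w(k)=z_{\mathcal{S}(k)}^{k-1}$ is the mean of the senders.
\item If nobody joins or leaves, the weights are kept. Otherwise, every receiver $i$ sets $Q_i(k)=Q_{\mathcal{S}(k)}^{k-1}/|\mathcal{R}(k)|$.
\item Idle members keep their variables, and leaving members discard theirs.
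\end{enumerate}
\end{algorithm}

All we need from Step~2 is that the receivers get positive definite weights with
\begin{align}
Q_{\mathcal{R}(k)}^k=Q_{\mathcal{S}(k)}^{k-1}.\label{eq:cons}
\end{align}
In particular, $Q_{\mathcal{M}(k)}^k$ always equals $\sum_{i\in\mathcal{M}(0)}P_i$. If $\beta$ is the largest eigenvalue of this matrix, then for all $k\in\mathbb{N}$ and nonempty $X\subset\mathcal{M}(k)$,
\begin{align}
Q_X^k\le\beta I.\label{eq:beta}
\end{align}

To measure disagreement within $X$, let
\begin{align*}
E_X^k(y)=\sum_{i\in X}\|z_i(k)-y\|_{Q_i(k)}^2,\qquad V_X^k=E_X^k(z_X^k),
\end{align*}
and call $V_X^k$ the {\em scatter} of $X$. Since $\sum_{i\in X}Q_i(k)(z_i(k)-z_X^k)=0$, expanding the squares about $z_X^k$ gives the classical {\em parallel axis identity}
\begin{align}
E_X^k(y)=V_X^k+\|z_X^k-y\|_{Q_X^k}^2,\quad\forall y\in\mathbb{R}^n.\label{eq:axis}
\end{align}
Thus the scatter is the minimum of $E_X^k$, attained at the mean. The Lyapunov-like function of \cite{LT} and the scatter of the senders are, respectively,
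\begin{align*}
V(k)=E_{\mathcal{M}(k)}^k(z),\qquad\Delta(k)=V_{\mathcal{S}(k)}^{k-1}\ge0.
\end{align*}

\begin{lemma}\label{lem:step}
Let $k\in\mathbb{P}$ and $\mathcal{S}(k)\subset X\subset\mathcal{M}(k-1)$, and put $X'=(X-\mathcal{S}(k))\cup\mathcal{R}(k)$. Then
\begin{align}
E_{X'}^k(y)=E_X^{k-1}(y)-\Delta(k),\quad\forall y\in\mathbb{R}^n.\label{eq:shift}
\end{align}
Consequently,
\begin{align}
V(k)&=V(k-1)-\Delta(k),&&\forall k\in\mathbb{P},\label{eq:drop}\\
V(k)&=V_{\mathcal{M}(k)}^k,&&\forall k\in\mathbb{N}.\label{eq:total}
\end{align}
\end{lemma}

In words, for any group containing the senders, a step of SE lowers the whole function $E$ by a constant. This one identity accounts for all the joining and leaving.

\section{Network Connectivity}\label{sec:conn}

Fix a starting time $k\in\mathbb{N}$. For each $\ell\ge k$ we define a partition $\mathcal{C}_k(\ell)$ of $\mathcal{M}(\ell)$, whose parts are called {\em clusters}. The partition $\mathcal{C}_k(k)$ consists of singletons. For $\ell>k$, take the clusters of $\mathcal{C}_k(\ell-1)$ that meet $\mathcal{S}(\ell)$, let $X$ be their union, and replace them with the single cluster
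\begin{align}
X'=(X-\mathcal{S}(\ell))\cup\mathcal{R}(\ell).\label{eq:cluster}
\end{align}
The other clusters contain only idle members and are retained. The cluster of $\mathcal{C}_k(\ell)$ containing a member $i$ is the set $C_i(k,\ell)$ of \cite[(20)--(21)]{LT}, so the next definition agrees with \cite[Definition~1]{LT}.

\begin{definition}\label{def:conn}
Let $h(k)$ be the least $h\in\mathbb{N}$ for which $\mathcal{C}_k(k+h)$ has just one cluster, with $h(k)=\infty$ if there is none. Let $h^*=\sup_{k\in\mathbb{N}}h(k)$. The network is {\em connected} if every $h(k)$ is finite, and {\em uniformly connected} if $h^*$ is finite.
\end{definition}

Call a time $\ell>k$ a {\em merger} if $\mathcal{S}(\ell)$ meets at least two clusters of $\mathcal{C}_k(\ell-1)$, and let $r_k(\ell)$ be the number of mergers in $[k+1,\ell]$. The number of clusters starts at no more than $M$, falls at each merger, and is otherwise unchanged. Hence
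\begin{align}
r_k(\ell)\le\min\{\ell-k,M-1\}.\label{eq:count}
\end{align}

\begin{example}
Take $M=4$, $\mathcal{M}(0)=\{1,2,3\}$, and $k=0$. At time $1$, agent $4$ joins by contacting agent $1$, giving the clusters $\{1,4\},\{2\},\{3\}$. At time $2$, agent $1$ contacts agent $2$ and leaves, giving $\{2,4\},\{3\}$. At time $3$, agents $3$ and $4$ interact, giving $\{2,3,4\}$. Thus $h(0)=3$, and the mergers are the times $2$ and $3$.\hfill$\square$
\end{example}

\section{Boundedness and Convergence}\label{sec:conv}

This section states the results, which are proved in the Appendix. The three theorems share the following hypothesis from \cite{LT}.

\begin{definition}\label{def:upd}
The weights are {\em uniformly positive definite with bound $\alpha>0$} if $Q_i(k)\ge\alpha I$ for all $k\in\mathbb{N}$ and $i\in\mathcal{M}(k)$.
\end{definition}

Boundedness requires no connectivity:

\begin{theorem}\label{thm:boun}
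The weights of SE satisfy $Q_i(k)\le\beta I$ for all $k\in\mathbb{N}$ and $i\in\mathcal{M}(k)$. If they are uniformly positive definite with bound $\alpha$, then for the same $k$ and $i$,
\begin{align}
\|z_i(k)-z\|^2\le\frac{V(k)}{\alpha}\le\frac{V(0)}{\alpha}.\label{eq:err}
\end{align}
\end{theorem}

For convergence, $V$ must lose a definite fraction of its value between times $k$ and $k+h(k)$. This fraction has to stay away from zero even when $h(k)$ is unbounded. To obtain it, we track the total scatter within the clusters,
\begin{align*}
W_k(\ell)=\sum_{C\in\mathcal{C}_k(\ell)}V_C^\ell.
\end{align*}

\begin{lemma}\label{lem:main}
Let $k\in\mathbb{N}$ have $h(k)<\infty$. Let $\alpha>0$ satisfy $Q_i(\ell)\ge\alpha I$ for all $\ell\in[k,k+h(k)]$ and $i\in\mathcal{M}(\ell)$, and put $c=1+2\beta/\alpha$. Then
\begin{align*}
U_k(\ell)=V(\ell)+c^{-r_k(\ell)}W_k(\ell)
\end{align*}
is non-increasing on $[k,k+h(k)]$. As a result, with $\gamma(k)=c^{\min\{h(k),M-1\}}$,
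\begin{align}
V(k+h(k))\le\frac{\gamma(k)}{\gamma(k)+1}V(k).\label{eq:contr}
\end{align}
\end{lemma}

The reason is that $W_k$ can grow only at a merger, and then to at most $c\,(W_k(\ell-1)+\Delta(\ell))$. The discount cancels the factor $c$, and the decrease of $V$ cancels $\Delta(\ell)$. The two convergence theorems follow directly:

\begin{theorem}\label{thm:asym}
If the network is connected and the weights of SE are uniformly positive definite, then
\begin{align*}
\lim_{k\to\infty}\max_{i\in\mathcal{M}(k)}\|z_i(k)-z\|=0.
\end{align*}
\end{theorem}

\begin{theorem}\label{thm:rate}
Assume that the network is uniformly connected with $h^*>0$, and that the weights of SE are uniformly positive definite with bound $\alpha$. Put
\begin{align*}
\gamma^*=\Bigl(1+\frac{2\beta}{\alpha}\Bigr)^{\min\{h^*,M-1\}}.
\end{align*}
Then, for all $k\in\mathbb{N}$ and $i\in\mathcal{M}(k)$,
\begin{align}
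\alpha\|z_i(k)-z\|^2\le V(k)\le V(0)\Bigl(\frac{\gamma^*}{\gamma^*+1}\Bigr)^{\lfloor k/h^*\rfloor}.\label{eq:rate}
\end{align}
\end{theorem}

The case $h^*=0$, which \cite{LT} also sets aside, is that of a single member at all times, where $V\equiv0$ by \eqref{eq:total}.

\begin{remark}\label{rem:strength}
Lemma~2 and Theorem~3 of \cite{LT} assert \eqref{eq:contr} and \eqref{eq:rate} with $\gamma(k)$ and $\gamma^*$ replaced by
\begin{align*}
M\min\{M^{h+1},M!\}\Bigl(\frac{4\beta}{\alpha}\Bigr)^{\min\{h,M-1\}},
\end{align*}
where $h=h(k)$ and $h=h^*$, respectively. Every $\alpha$ allowed there is allowed here. Since $\alpha\le\beta$, we have $1+2\beta/\alpha<4\beta/\alpha$, so our constants are smaller. As $t/(t+1)$ increases with $t>0$, our bounds imply theirs. Corollaries~1--3 of \cite{LT} follow too: if the membership changes only finitely often, the weights take finitely many values and are therefore uniformly positive definite.
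\end{remark}

\begin{remark}\label{rem:compare}
At a merger, the proof of \cite[Lemma~5]{LT} estimates the distance from every idle member of the merging clusters to $w(\ell)$, and charges the full scatter of a cluster to each of its members. Cluster sizes then multiply from one merger to the next, which leads to the product in the induction hypothesis and to the factorial. Here, \eqref{eq:axis} replaces each cluster by its mean without loss, so one distance per cluster suffices. The resulting terms add up to at most $W_k(\ell-1)+\Delta(\ell)$, and no record of individual clusters or their sizes is needed.
\end{remark}

\section{Conclusion}\label{sec:conc}

We have shown that, for uniformly positive definite weights, the convergence of SE on connected networks and its exponential convergence on uniformly connected ones follow from the monotonicity of $V+c^{-r}W$. The argument improves the rate bound of \cite{LT}. It also applies verbatim to any other rule that divides the senders' total weight among the receivers in positive definite shares.

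\appendix

\section*{Proof of Lemma~\ref{lem:step}}

Every receiver holds $w(k)$ at time $k$. By \eqref{eq:cons} and then \eqref{eq:axis},
\begin{align*}
E_{\mathcal{R}(k)}^k(y)=\|w(k)-y\|_{Q_{\mathcal{S}(k)}^{k-1}}^2=E_{\mathcal{S}(k)}^{k-1}(y)-\Delta(k).
\end{align*}
Adding the unchanged terms of the idle members in $X-\mathcal{S}(k)$ gives \eqref{eq:shift}. Now take $X=\mathcal{M}(k-1)$, so that $X'=\mathcal{M}(k)$. Setting $y=z$ gives \eqref{eq:drop}. Moreover, \eqref{eq:shift} shows that the minimizer of $E_{\mathcal{M}(k)}^k$ does not depend on $k$. At $k=0$ it is $z_{\mathcal{M}(0)}^0=z$, by \eqref{eq:z} and the initialization. This proves \eqref{eq:total}.

\section*{Proof of Theorem~\ref{thm:boun}}

The first claim is \eqref{eq:beta} with $X=\{i\}$. For the second, $\alpha\|z_i(k)-z\|^2\le\|z_i(k)-z\|_{Q_i(k)}^2\le V(k)$, and $V$ is non-increasing by \eqref{eq:drop}.

\section*{Proof of Lemma~\ref{lem:main}}

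We omit the subscript $k$. Fix $\ell\in[k+1,k+h(k)]$ and write $w=w(\ell)$. Estimates, weights, means, scatters, and functions $E$ shown without a time refer to time $\ell-1$.

Let $\mathcal{B}$ be the family of clusters of $\mathcal{C}(\ell-1)$ that meet $\mathcal{S}(\ell)$. Let $X$ be their union and $X'$ the cluster \eqref{eq:cluster} that replaces them. Minimizing \eqref{eq:shift} over $y$ gives $V_{X'}^\ell\le V_X$. The other clusters keep their scatters, so
\begin{align}
W(\ell)-W(\ell-1)\le V_X-\sum_{C\in\mathcal{B}}V_C.\label{eq:incr}
\end{align}

If $\ell$ is not a merger, then $\mathcal{B}=\{X\}$ and the right-hand side vanishes. Neither $V$ nor $W$ increases and $r$ is unchanged, so $U(\ell)\le U(\ell-1)$.

If $\ell$ is a merger, choose a sender $i_C$ in each $C\in\mathcal{B}$. By \eqref{eq:beta}, $Q_C\le\beta I\le(\beta/\alpha)Q_{i_C}$. Also, $V_X\le E_X(w)=\sum_{C\in\mathcal{B}}E_C(w)$. Therefore \eqref{eq:incr} and \eqref{eq:axis} give
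\begin{align*}
&W(\ell)-W(\ell-1)\\
&\quad\le\sum_{C\in\mathcal{B}}\bigl(E_C(w)-V_C\bigr)=\sum_{C\in\mathcal{B}}\|z_C-w\|_{Q_C}^2\\
&\quad\le\frac{2\beta}{\alpha}\sum_{C\in\mathcal{B}}\Bigl(\|z_{i_C}-z_C\|_{Q_{i_C}}^2+\|z_{i_C}-w\|_{Q_{i_C}}^2\Bigr)\\
&\quad\le\frac{2\beta}{\alpha}\bigl(W(\ell-1)+\Delta(\ell)\bigr).
\end{align*}
The last step holds because the $i_C$ are distinct senders: the first squares are distinct terms of $W(\ell-1)$, and the second squares are distinct terms of $\Delta(\ell)=E_{\mathcal{S}(\ell)}(w)$. Hence $W(\ell)\le c\,(W(\ell-1)+\Delta(\ell))$. Since $r(\ell)=r(\ell-1)+1$ and $c>1$,
\begin{align*}
c^{-r(\ell)}W(\ell)\le c^{-r(\ell-1)}W(\ell-1)+\Delta(\ell).
\end{align*}
Adding $V(\ell)=V(\ell-1)-\Delta(\ell)$ gives $U(\ell)\le U(\ell-1)$ again.

Finally, $W(k)=0$ because singletons have no scatter. At time $k'=k+h(k)$ the only cluster is $\mathcal{M}(k')$, so $W(k')=V(k')$ by \eqref{eq:total}. Also, $c^{r(k')}\le\gamma(k)$ by \eqref{eq:count}. Thus
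\begin{align*}
\Bigl(1+\frac{1}{\gamma(k)}\Bigr)V(k')\le U(k')\le U(k)=V(k),
\end{align*}
which is \eqref{eq:contr}.

\section*{Proof of Theorem~\ref{thm:asym}}

Let $\alpha$ be as in Definition~\ref{def:upd} and put $\Gamma=(1+2\beta/\alpha)^{M-1}$. By \eqref{eq:drop}, $V(k)$ decreases to a limit $v\ge0$. Since $\gamma(k)\le\Gamma$, Lemma~\ref{lem:main} gives $v\le V(k+h(k))\le\frac{\Gamma}{\Gamma+1}V(k)$ for every $k$. Letting $k\to\infty$ shows that $v=0$, and \eqref{eq:err} completes the proof.

\section*{Proof of Theorem~\ref{thm:rate}}

For every $k$, we have $h(k)\le h^*$ and $\gamma(k)\le\gamma^*$. So \eqref{eq:drop} and Lemma~\ref{lem:main} give
\begin{align*}
V(k+h^*)\le V(k+h(k))\le\frac{\gamma^*}{\gamma^*+1}V(k).
\end{align*}
Applying this at the times $0,h^*,2h^*,\ldots$ and using the monotonicity of $V$ yields the second inequality in \eqref{eq:rate}. The first is contained in \eqref{eq:err}.

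\end{document}
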